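# Only d − 1 Rounds Are Lost: Sharp Simple Regret for Heteroscedastic Linear Bandits with a Fixed Action Set

Claude

*Autonomous unpublished manuscript*

## Abstract

In a $d$-dimensional linear bandit with a fixed action set, a few rounds of low noise can be worth more than all other rounds together. Let $S_k$ be the sum of the inverse noise variances after the $k$ least noisy rounds are removed. Zhao et al. (2026) recently proved a simple regret bound of $\tilde O(d/\sqrt{S_k})$, with $k$ of order $d\log(1+S_0/d)$, and a lower bound of $\Omega(d/\sqrt{S_0})$. The ratio of these bounds is unbounded even in fixed dimension.

In this paper, we determine how many rounds have to be removed. We propose `VABR` (Variance-Aware Basis Resampling), which has simple regret $O(d/\sqrt{S_{d-1}})$ for every compact action set and every fixed variance sequence. The bound has no logarithmic factor and needs only second moments of the noise. We also prove a lower bound showing that neither the index $d-1$ nor the prefactor $d$ can be reduced. In each fixed dimension, this identifies the minimax rate for all variance sequences. A second, deterministic algorithm gives high-probability bounds against adaptively chosen variances and improves the known rate for finite action sets.

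## 1 Introduction

In a stochastic linear bandit, an agent learns an unknown vector from noisy linear measurements. When the noise variance $\sigma_t^2$ changes with the round $t$, most guarantees are stated in terms of the total variance $\sum_t\sigma_t^2$ (Zhou et al., 2021; Zhou & Gu, 2022; Zhao et al., 2023). This dependence is necessary for cumulative regret with changing action sets (He & Gu, 2025).

Zhao et al. (2026) showed that simple regret on a fixed action set is governed instead by the *precisions* $p_t=\sigma_t^{-2}$. Sort them as $p_{(1)}\ge\dots\ge p_{(T)}$ and define the *trimmed precision*
$$S_k=\sum_{i>k}p_{(i)} .$$
The bound for their algorithm `VAEE` trims up to $2d\log(1+S_0/d)$ rounds, while their lower bound trims none. A logarithm in the index of $S_k$ can cost much more than a logarithmic factor. For example, if $d$ rounds are nearly noiseless, their bound discards all of them. If the variances decay geometrically, it can discard every round. This leads to the following question:

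> *Exactly how many low-noise rounds must an agent give up, and what rate can it obtain from the rest?*

Our contributions are as follows.

- **A logarithm-free bound with $d-1$ trimmed rounds.** `VABR` has simple regret at most $464\,d/\sqrt{S_{d-1}}$ (Theorem 4.1). It sees each variance only after acting, and it needs neither the horizon nor bounds on the variances.
- **High-probability bounds.** The deterministic algorithm `VAMV` handles adaptively chosen variances (Theorem 5.1). It trims $d-1$ rounds at the price of a factor $\log d$, or $2d-2$ rounds without that factor. The second option also improves the bound for finite action sets.
- **A lower bound with trimming.** For every sequence and every $k<d$, we prove a lower bound in terms of $S_k$ (Theorem 6.1). It rules out trimming only $d-2$ rounds. It also shows that our upper bound in dimension $d$, capped at one, is at most a constant times the minimax regret in dimension $2d$.

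**Notations.** We write $[n]=\{1,\dots,n\}$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\preceq$ is the positive semidefinite order. The symbols $O$, $\Omega$ and $\lesssim$ hide only absolute constants.

**Table 1.** Simple regret for a fixed action set. Here $L=\log(1+S_0/d)$ and $D=\min\{d,\log(2|\mathcal A|)\}$. Bounds containing $\delta$ hold with probability $1-\delta$. Absolute constants are omitted, and the variance sequence is fixed.

| Result | Bound | Trimmed rounds $k$ |
|---|---|---|
| `VAEE` (Zhao et al., 2026) | $dL\sqrt{\log(T/\delta)/S_k}$ | up to $2dL$ |
| `VAGD` (Zhao et al., 2026) | $\sqrt{d\log(\lvert\mathcal A\rvert/\delta)/S_k}$ | $4d\log\log d+16$ |
| **`VABR`** (Theorem 4.1) | $d/\sqrt{S_k}$ | $d-1$ |
| **`VAMV`**, $n=d$ (Theorem 5.1) | $d\big(\log 2d+\sqrt{\log(1/\delta)}\big)/\sqrt{S_k}$ | $d-1$ |
| **`VAMV`**, $n=2d-1$ (Theorem 5.1) | $\sqrt{d(D+\log(1/\delta))/S_k}$ | $2d-2$ |
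| Lower bound (Zhao et al., 2026) | $d/\sqrt{S_k}$ | $0$ |
| **Lower bound** (Theorem 6.1) | $\frac{d-k}{d}\min\{1,\sqrt{d(d-k)/S_k}\}$ | any $k\le d-1$ |

## 2 Related Work

**Heteroscedastic Linear Bandits.** Precision-weighted least squares was used in this setting by Kirschner & Krause (2018) and Zhou et al. (2021). The closest work is Zhao et al. (2026), whose bounds are the best we know of for our problem. We borrow two ideas from their algorithm `VAGD`: balancing accumulated precision across actions, and discarding the last pull of each action in the analysis.

**Pure Exploration and Exact Designs.** For unit noise, Maiti et al. (2026) give sample complexity $O((d^2+d\log(1/\delta))/\varepsilon^2)$, which is tight on the ball, along with refinements by Gaussian width. Small designs are provided by barycentric spanners (Awerbuch & Kleinberg, 2008), volumetric spanners (Hazan & Karnin, 2016; Bhaskara et al., 2023) and determinant local search (Madan et al., 2019). In these works, the precision of a measurement is known when the measurement is chosen.

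**Volume Sampling.** Our random bases form a projection determinantal process, which we generate by the sequential rule of Hough et al. (2006). Inverse-moment bounds for volume sampling are due to Avron & Boutsidis (2013) and Dereziński & Warmuth (2018). Resampling part of a basis is a block version of the down-up walk (see Anari et al., 2019). Nouy & Michel (2023) study independent repetitions of such a process and prove spectral stability with $O(d^2\log d)$ points. We need the weaker trace criterion, but for just three overlapping bases.

## 3 Preliminaries

The action set $\mathcal A\subset\mathbb R^d$ is compact and spans $\mathbb R^d$. The vector $\theta^*$ is unknown. In each round $t\in[T]$:

1. The agent chooses $a_t\in\mathcal A$.
2. It then observes the reward $r_t=\langle\theta^*,a_t\rangle+\eta_t$ and the noise level $\sigma_t\in(0,\infty)$.

After round $T$, it recommends $\hat a_T\in\mathcal A$. We write
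$$\mathrm{Gap}(T)=\max_{a\in\mathcal A}\langle\theta^*,a-\hat a_T\rangle,\qquad \mathrm{SR}(T)=\mathbb E[\mathrm{Gap}(T)].$$
If $\hat a_T$ maximizes $\langle\hat\theta,a\rangle$ for an estimate $\hat\theta$, then
$$\mathrm{Gap}(T)\le 2\max_{a\in\mathcal A}|\langle a,\hat\theta-\theta^*\rangle|. \tag{1}$$

Let $\mathcal G_t$ be generated by the agent's random seed, the first $t-1$ rounds, $a_t$ and $\sigma_t$. Each upper bound uses one of the following assumptions.

**Assumption 3.1.** The sequence $(\sigma_t)$ is fixed in advance but unknown to the agent. Moreover, $\mathbb E[\eta_t\mid\mathcal G_t]=0$ and $\mathbb E[\eta_t^2\mid\mathcal G_t]\le\sigma_t^2$.

**Assumption 3.2.** The level $\sigma_t$ may depend on the past and on $a_t$. Moreover, $\mathbb E[e^{\lambda\eta_t}\mid\mathcal G_t]\le e^{\lambda^2\sigma_t^2/2}$ for all $\lambda\in\mathbb R$.

**Remark 3.3.** Our upper bounds need no normalization of $\mathcal A$ or $\theta^*$. Our lower bound holds even when $\|a\|\le1$ and $\|\theta^*\|\le 1$.

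## 4 Stochastic Linear Bandits with General Action Space

### 4.1 Variance-Aware Basis Resampling

By the Kiefer–Wolfowitz theorem (Lattimore & Szepesvári, 2020, Theorem 21.1), there is a finitely supported distribution $\pi$ on $\mathcal A$ such that $\Sigma=\sum_a\pi(a)aa^\top$ is invertible and $a^\top\Sigma^{-1}a\le d$ on $\mathcal A$. Replacing $a$ by $\Sigma^{-1/2}a$ and $\theta^*$ by $\Sigma^{1/2}\theta^*$ changes no reward. In this section and Appendix A, we therefore assume
$$\sum_a\pi(a)aa^\top=I,\qquad \|a\|^2\le d\quad\text{for all }a\in\mathcal A. \tag{2}$$

**Random Bases.** The algorithm holds a basis $B=(b_1,\dots,b_d)$ in $d$ slots. To *resample* a set $J\subseteq[d]$, it empties these slots and refills them one at a time. Suppose $q$ slots are empty, and let $P$ be the projection onto the orthogonal complement of the vectors in the filled slots. The next vector equals $b$ with probability
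$$\pi(b)\,\|Pb\|^2/q. \tag{3}$$
These probabilities sum to one by (2).

**Variance Adaptation.** Each vector placed in a slot is called a *draw*. Different draws are distinguished even if they are equal as vectors. The *load* of a draw is the total precision of its pulls. The algorithm keeps draws with high load and replaces those with low load.

> **Algorithm 1: Variance-Aware Basis Resampling (`VABR`)**
>
> 1. Fill all slots by (3). Pull each $b_i$ once, and let $h_0$ be the smallest load.
> 2. For epoch $\ell=0,1,2,\dots$, with $h_\ell=2^\ell h_0$:
>    - List, by increasing index, the slots whose draws have load less than $2h_\ell$.
>    - Cut the list into blocks of sizes $1,2,4,\dots$. The last block may be short.
>    - For each block $J$ in turn, resample $J$. Then, for each $i\in J$ in turn, pull the new $b_i$ until its load is at least $2h_\ell$.
> 3. Interrupt Step 2 just before pull $T+1$. Compute
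> $$V_T=\sum_{t\le T}p_ta_ta_t^\top,\qquad \hat\theta=V_T^{-1}\sum_{t\le T}p_ta_tr_t,$$
> and output $\hat a_T\in\arg\max_{a\in\mathcal A}\langle\hat\theta,a\rangle$.

### 4.2 Why the Basis Is Resampled

Balancing precision over a fixed list of $n$ actions gives a guarantee in terms of $S_{n-1}$, so we would like $n=d$. However, a single basis can be poorly conditioned. If $X$ is the matrix whose rows are sampled by (3), we only have $\mathbb E\operatorname{tr}(X^\top X)^{-1}\le d$. The ideal matrix $X^\top X=dI$ would give the value $1$.

`VABR` holds only $d$ draws at a time, but its estimator also uses the draws it has replaced. Our main technical result, Lemma A.2, shows that two successive resamplings of at least $m$ slots improve the trace bound from $d$ to $O(d/m)$. This gain is proportional to the precision spent on the replaced draws, and the gains add up across epochs.

### 4.3 Theoretical Results for VABR

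**Theorem 4.1 (Simple Regret of `VABR`).** Under Assumption 3.1, for every $T\ge d$, Algorithm 1 satisfies
$$\mathrm{SR}(T)\le\frac{464\,d}{\sqrt{S_{d-1}}}=464\,d\left[\sum_{t=1}^T p_t-\sum_{i=1}^{d-1}p_{(i)}\right]^{-1/2}.$$

**Remark 4.2.** If any $d$ rounds have $\sigma_t\le\varepsilon$, the simple regret is $O(d\varepsilon)$. This holds wherever those rounds occur and whatever the other variances are. We have not optimized the constant.

### 4.4 Comparison with VAEE

The proof of Theorem 4.1 of Zhao et al. (2026) gives the bound $5\beta_Tx$. With $L=\log(1+S_0/d)$, their confidence radius satisfies $\beta_T\ge16\sqrt{dL\log(4T^2/\delta)}$, and $x$ solves
$$\sum_{t\le T}\min\{1,x^2p_t\}=2dL. \tag{4}$$
The left side is at most $2d+x^2S_{2d}$. If $S_0\ge7d$, then $L\ge2$ and hence $x^2\ge dL/S_{2d}$. Their bound is then at least
$$80\,L\sqrt{\log(4T^2/\delta)}\cdot\frac{d}{\sqrt{S_{2d}}}. \tag{5}$$
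Theorem 4.1 removes both logarithmic factors and replaces $S_{2d}$ by the larger $S_{d-1}$. If $S_0<7d$ and $d\ge2$, constant regret is unavoidable by Theorem 6.1.

**Table 2.** Guarantees on three sequences, for large $T$. Here $N=4d\log\log d+16$. The entries compare proved bounds, not the actual regrets of the earlier algorithms.

| Noise levels | `VAEE` bound is at least | `VAGD` bound is at least | `VABR` |
|---|---|---|---|
| $\sigma_t=1$ | $d\log(T/d)\sqrt{\log T/T}$ | $\sqrt{d\log\lvert\mathcal A\rvert/T}$ | $O(d/\sqrt T)$ |
| $\varepsilon<1$ in $d$ rounds, otherwise $1$ | $d/\sqrt T$ | $\sqrt{d/T}$ | $O(d\varepsilon)$ |
| $\sigma_t=2^{-t}$ | (4) has no solution | $2^{N-T}$ | $O(d\,2^{d-T})$ |

## 5 High-Probability Bounds and Finite Action Space

### 5.1 Variance-Adaptive Maximum-Volume Design

We now allow adaptive variances. Algorithm 2 applies the balancing rule of `VAGD` to an exact determinant-maximizing design. Its estimator uses the same amount of precision from every slot.

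> **Algorithm 2: Variance-Adaptive Maximum-Volume Design (`VAMV`), with parameter $n\ge d$**
>
> 1. Choose $b_1,\dots,b_n\in\mathcal A$, with repetitions allowed, to maximize the determinant of $U=\sum_ib_ib_i^\top$. Set all loads $w_i(0)=0$.
> 2. In round $t$, choose $i_t\in\arg\min_iw_i(t-1)$, pull $a_t=b_{i_t}$, and add $p_t$ to the load of slot $i_t$.
> 3. Let $h$ be the largest number $2^q$, $q\in\mathbb Z$, not exceeding $\min_iw_i(T)$. Set
> $$\omega_t=\min\{p_t,\,(h-w_{i_t}(t-1))_+\},\qquad \hat\theta=(hU)^{-1}\sum_{t\le T}\omega_ta_tr_t,$$
> and output $\hat a_T\in\arg\max_{a\in\mathcal A}\langle\hat\theta,a\rangle$.

We do not claim that Step 1 is computationally efficient.

### 5.2 Simple Regret Bound for VAMV

**Theorem 5.1 (Simple Regret of `VAMV`).** Suppose Assumption 3.2 holds, $T\ge n$ and $\delta\in(0,1)$. Let
$$D=\min\{d,\log(2|\mathcal A|)\},\qquad \gamma=\log(1/\delta)+2\log(3+|\log_2h|).$$
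If the variance sequence is fixed in advance, one may take $\gamma=\log(1/\delta)$. Each of the following holds with probability at least $1-\delta$.

(a) For any $n\ge d$,
$$\mathrm{Gap}(T)\le 6\sqrt{\frac{n}{n-d+1}\cdot\frac{d(D+\gamma)}{S_{n-1}}}.$$

(b) For $n=d$,
$$\mathrm{Gap}(T)\le\frac{d\,\big(12\log_2(2d)+23\sqrt\gamma\big)}{\sqrt{S_{d-1}}}.$$

**Remark 5.2.** With $n=2d-1$, part (a) gives $9\sqrt{d(D+\gamma)/S_{2d-2}}$. Thus (5) is also improved in high probability. For finite sets, the number of trimmed rounds drops from $4d\log\log d+16$ to $2d-2$. Part (a) combines known design and balancing arguments with the truncated weights $\omega_t$. Part (b) uses the additional fact that, in a maximum-volume basis, all minors of the coefficient vectors are at most one in absolute value.

## 6 Lower Bound

**Theorem 6.1 (Lower Bound with Trimming).** Let $d\ge2$, $0\le k\le d-1$ and $T>k$. Fix any variance sequence. Let $\mathcal A$ be the unit ball, and let the $\eta_t\sim\mathcal N(0,\sigma_t^2)$ be independent. For every algorithm, even one that knows the sequence, there is a $\theta^*$ with $\|\theta^*\|\le1$ such that
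$$\mathrm{SR}(T)\ge\frac1{3840}\cdot\frac{d-k}{d}\,\min\left\{1,\sqrt{\frac{d(d-k)}{S_k}}\right\}.$$

For a fixed sequence, let $\mathcal R_d$ be the minimax simple regret with Gaussian noise and $\|\theta^*\|\le1$, maximized over action sets contained in the unit ball of $\mathbb R^d$.

**Corollary 6.2.** Let $T\ge d\ge2$ and $\rho_d=\min\{1,d/\sqrt{S_{d-1}}\}$. For every variance sequence,
$$d^{-3/2}\rho_d\lesssim\mathcal R_d\lesssim\rho_d\lesssim\mathcal R_{2d}.$$
If $S_{\lfloor d/2\rfloor}\lesssim S_{d-1}$, then $\mathcal R_d$ and $\rho_d$ agree up to absolute constants.

*Proof.* The middle inequality follows from Theorem 4.1 and $\mathrm{Gap}(T)\le2$. The outer inequalities are Theorem 6.1 with $k=d-1$, in dimensions $d$ and $2d$ respectively. The last claim follows by taking $k=\lfloor d/2\rfloor$ in dimension $d$. ∎

**Remark 6.3 (Sharpness).** Let $d-1$ of the variances tend to zero while the others stay fixed. Then $S_{d-2}\to\infty$, but Theorem 6.1 keeps the regret bounded away from zero. Hence no bound $f(d)/\sqrt{S_{d-2}}$ is possible, for any function $f$. Taking $\sigma_t=1$, $T\ge d^2$ and $k=0$ shows that the prefactor $d$ is necessary as well.

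## 7 Conclusion and Future Work

We proved a simple regret bound of $O(d/\sqrt{S_{d-1}})$ in which both the trimming index and the prefactor are optimal. Two questions remain open.

First, Theorem 4.1 holds in expectation for fixed variance sequences. Our high-probability bounds pay either a factor $\log d$ or additional trimmed rounds, and we do not know whether this is necessary.

Second, when $S_{\lfloor d/2\rfloor}\gg S_{d-1}$, our bounds for an individual sequence can differ by a factor of order up to $d^{3/2}$. The exact dependence on the dimension in that regime is not determined here.

## Appendix A: Proof of Theorem 4.1

For a basis $B=(b_1,\dots,b_d)$, let $X$ be the matrix with rows $b_i^\top$, and define
$$\nu(B)=\frac{\det(X)^2}{d!}\prod_{i=1}^d\pi(b_i).$$
For $K\subseteq[d]$, let $P_K(B)$ be the orthogonal projection onto $\{b_i:i\notin K\}^\perp$. These projections increase with $K$, and $P_\emptyset(B)=0$. For a random matrix $Y$, write $\|Y\|_{L^2}=(\mathbb E\|Y\|_F^2)^{1/2}$.

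The first lemma collects standard properties of volume sampling. We include the proofs.

**Lemma A.1.**

(a) Filling all slots by (3) produces $B\sim\nu$. Resampling $J$, in any order, samples from the conditional law under $\nu$ given $(b_i)_{i\notin J}$. In particular, resampling is reversible with respect to $\nu$.

(b) If $B\sim\nu$ and $K\subseteq[d]$, then
$$\|(I-P_K(B))X^{-1}\|_{L^2}^2\le\frac d{|K|+1}.$$

(c) Let $B'$ be obtained by resampling a nonempty set $J$, and let $K\subseteq J$. If the matrix $Y$ is determined before the resampling, then
$$\|P_K(B')Y\|_{L^2}^2\le\frac{|K|}{|J|}\,\|Y\|_{L^2}^2.$$

*Proof.* (a) By Gram–Schmidt, the product of the factors $\|Pb\|^2$ in (3) is $\det(X)^2/\Gamma$. Here $\Gamma$ is the Gram determinant of the retained vectors, taken to be $1$ if there are none. A completion therefore has probability
$$\frac{\det(X)^2}{|J|!\,\Gamma}\prod_{i\in J}\pi(b_i).$$
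This equals $\nu(B)$ when $J=[d]$. In general, it is proportional to $\nu(B)$ as a function of the new entries.

(b) Column $i$ of $X^{-1}$ has inner product $1$ with $b_i$ and is orthogonal to the other basis vectors. For $i\in K$, it is annihilated by $I-P_K(B)$.

For $i\notin K$, its image lies in $\operatorname{span}\{b_j:j\notin K\}$ and has the same inner products with these $b_j$. The image is therefore $Pb_i/\|Pb_i\|^2$, where $P=P_{K\cup\{i\}}(B)$.

Generate $B$ by filling the slots outside $K\cup\{i\}$ first and slot $i$ next. Then (3) gives
$$\mathbb E\big[\|Pb_i\|^{-2}\,\big|\,P\big]=\sum_{b:\,Pb\ne0}\frac{\pi(b)}{|K|+1}\le\frac1{|K|+1}.$$
Summing over $i\notin K$ proves the claim.

(c) A step of (3) with $q$ empty slots changes $P$ to $P-Pbb^\top P/\|Pb\|^2$. By (2), the conditional mean of the new projection is $(1-1/q)P$. Fill $J\setminus K$ first, and multiply these factors for $q=|J|,\dots,|K|+1$. Conditionally on the past, the mean of $P_K(B')$ is then at most $(|K|/|J|)I$. Finally, $\|P_K(B')Y\|_F^2=\operatorname{tr}(Y^\top P_K(B')Y)$. ∎

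**Lemma A.2 (Three Overlapping Bases).** Let $m\in\{1,2,4,\dots\}$, and fix $J,J'\subseteq[d]$ with $|J|,|J'|\ge m$. Let $B_0\sim\nu$. Obtain $B_1$ from $B_0$ by resampling $J$, and $B_2$ from $B_1$ by resampling $J'$. If a random symmetric matrix $M$ satisfies $M\succeq X_s^\top X_s$ for $s=0,1,2$, then
$$\mathbb E\operatorname{tr}M^{-1}\le29^2\,\frac dm.$$

*Proof.* **Step 1 (a trace inequality).** Let $W=M^{-1}$. We have $\|X_sW\|_F^2\le\operatorname{tr}(WMW)=\operatorname{tr}W$. Hence, for every matrix $A$ and each $s\in\{0,1,2\}$,
$$|\operatorname{tr}(WA)|=|\operatorname{tr}(AX_s^{-1}\cdot X_sW)|\le\|AX_s^{-1}\|_F\sqrt{\operatorname{tr}W}. \tag{6}$$

**Step 2 (decomposing the identity).** For $0\le k\le m$, let $J_k$ and $J'_k$ consist of the first $k$ elements of $J$ and $J'$. Put
$$P_k=P_{J_k}(B_0),\qquad Q_k=P_{J_k}(B_1)\,P_{J'_k}(B_1),\qquad R_k=P_{J'_k}(B_2).$$
For $k\in\{1,2,4,\dots,m\}$, define
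$$\Delta_k=P_k-P_{\lfloor k/2\rfloor}=P_k(I-P_{\lfloor k/2\rfloor}),\qquad j=j(k)=\lfloor\sqrt{km}\rfloor.$$
Each $\Delta_k$ is an orthogonal projection with $\Delta_k\preceq P_k$. Summing over these dyadic $k$, we have
$$I=(I-P_m)+\sum_k\Delta_k,\qquad \Delta_k=\Delta_k(I-Q_j)+\Delta_kQ_j(I-R_k)+\Delta_kQ_jR_k. \tag{7}$$
Since $W$ is symmetric, $\operatorname{tr}(W\Delta_kQ_jR_k)=\operatorname{tr}(WR_kQ_j^\top\Delta_k)$. Multiply (7) by $W$, take traces, apply (6) to each term, and divide by $\sqrt{\operatorname{tr}W}$. This gives
$$\sqrt{\operatorname{tr}W}\le\|(I-P_m)X_0^{-1}\|_F+\sum_k\big(\|G_{k,0}\|_F+\|G_{k,1}\|_F+\|G_{k,2}\|_F\big), \tag{8}$$
where
$$G_{k,0}=R_kQ_j^\top\Delta_kX_0^{-1},\qquad G_{k,1}=\Delta_k(I-Q_j)X_1^{-1},\qquad G_{k,2}=\Delta_kQ_j(I-R_k)X_2^{-1}.$$

**Step 3 (the forward chain).** Recall that $Q_j^\top=P_{J'_j}(B_1)P_{J_j}(B_1)$. Apply Lemma A.1(c) to $R_k$, drop the contraction $P_{J'_j}(B_1)$, and apply Lemma A.1(c) to $P_{J_j}(B_1)$. Together with Lemma A.1(b), this yields
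$$\|G_{k,0}\|_{L^2}^2\le\frac km\cdot\frac jm\,\|\Delta_kX_0^{-1}\|_{L^2}^2\le\frac km\cdot\frac jm\cdot\frac d{\lfloor k/2\rfloor+1}\le2\,\frac dm\sqrt{\frac km}.$$

**Step 4 (the reversed chain).** By Lemma A.1(a), the triple $(B_0,B_1,B_2)$ has the same law if we generate it backwards. That is, we draw $B_2\sim\nu$, resample $J'$ to get $B_1$, and resample $J$ to get $B_0$.

In this description, Lemma A.1(c) applies to $P_k$, and hence to $\Delta_k\preceq P_k$. It also applies to $P_{J'_j}(B_1)$. Dropping the contraction $P_{J_j}(B_1)$, we obtain
$$\|G_{k,2}\|_{L^2}^2\le\frac km\cdot\frac jm\,\|(I-R_k)X_2^{-1}\|_{L^2}^2\le\frac km\cdot\frac jm\cdot\frac d{k+1}\le\frac dm\sqrt{\frac km}.$$

For the remaining term, write
$$I-Q_j=(I-P_{J_j}(B_1))+P_{J_j}(B_1)(I-P_{J'_j}(B_1)).$$
Lemma A.1(b) then gives $\|(I-Q_j)X_1^{-1}\|_{L^2}^2\le4d/(j+1)$. Since $j+1>\sqrt{km}$,
$$\|G_{k,1}\|_{L^2}^2\le\frac km\cdot\frac{4d}{j+1}\le4\,\frac dm\sqrt{\frac km}.$$

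**Step 5 (summation).** Lemma A.1(b) bounds the first term of (8) by $\sqrt{d/m}$ in $L^2$. By Minkowski's inequality,
$$(\mathbb E\operatorname{tr}W)^{1/2}\le\sqrt{\frac dm}\Big(1+(3+\sqrt2)\sum_{i\ge0}2^{-i/4}\Big)\le29\sqrt{\frac dm}.\qquad∎$$

We now turn to Algorithm 1. Its epochs, blocks and loads depend only on the variance sequence, so they are deterministic under Assumption 3.1. By Lemma A.1(a), every basis it holds has law $\nu$.

Let $n_\ell$ be the number of slots resampled in epoch $\ell$, counting the block in progress at the interruption. Set $Z=\sum_\ell h_\ell n_\ell$. The interruption occurs inside a block, so $Z>0$.

**Lemma A.3.** $S_{d-1}\le4Z$.

*Proof.* Exactly $n_\ell$ draws are replaced in epoch $\ell$, and each has load less than $2h_\ell$. The replaced draws therefore have total load at most $2Z$.

Consider the $d$ draws held at the interruption. One of them is about to be pulled. For each of the other $d-1$, discard its last pull, if it has one. An initial draw that is still held now has no pulls left. A held draw created in epoch $\ell$ has remaining load less than $2h_\ell$, because a draw is pulled only while its load is below that value. This also covers the draw about to be pulled.

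At most $n_\ell$ held draws were created in epoch $\ell$, so the held draws have remaining load at most $2Z$. We have discarded at most $d-1$ pulls and left total precision at most $4Z$. ∎

Let $M_\ell$ be the sum of $bb^\top$ over all draws $b$ whose final load is at least $h_\ell$.

**Lemma A.4.** If $n_\ell\ge1$, then $M_\ell$ is invertible and $\mathbb E\operatorname{tr}M_\ell^{-1}\le8\cdot29^2\,d/n_\ell$.

*Proof.* By induction on $\ell$, all draws held at the start of epoch $\ell$ have load at least $h_\ell$. The same is true after each finished block of that epoch. Each of these bases therefore satisfies $X^\top X\preceq M_\ell$.

Number the blocks resampled in the epoch as $0,\dots,q$. Then $n_\ell<2^{q+1}$, and blocks $0,\dots,q-1$ are finished and have full size.

If $q\le1$, then $n_\ell\le3$. Lemma A.1(b) with $K=\emptyset$ gives $\mathbb E\operatorname{tr}M_\ell^{-1}\le d$, which suffices.

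If $q\ge2$, apply Lemma A.2 to the bases held before block $q-2$, after block $q-2$, and after block $q-1$. Take $m=2^{q-2}>n_\ell/8$. ∎

**Proof of Theorem 4.1.** For a draw with load $w$, we have $\sum_{\ell:\,h_\ell\le w}h_\ell/2\le w$. Therefore
$$V_T\succeq\sum_{\ell:\,n_\ell\ge1}\frac{h_\ell}2M_\ell=\sum_{\ell:\,n_\ell\ge1}\alpha_\ell\cdot\frac{Z}{2n_\ell}M_\ell,\qquad\alpha_\ell=\frac{h_\ell n_\ell}Z.$$
The weights $\alpha_\ell$ sum to one. The map $M\mapsto\operatorname{tr}M^{-1}$ is convex and decreasing on positive definite matrices. Lemmas A.4 and A.3 thus give
$$\mathbb E\operatorname{tr}V_T^{-1}\le\sum_{\ell:\,n_\ell\ge1}\alpha_\ell\,\frac{2n_\ell}Z\,\mathbb E\operatorname{tr}M_\ell^{-1}\le\frac{16\cdot29^2d}Z\le\frac{232^2\,d}{S_{d-1}}.$$

All actions are determined by the agent's seed. Hence
$$\hat\theta-\theta^*=\sum_tp_tV_T^{-1}a_t\eta_t$$
is a sum of martingale differences, and
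$$\mathbb E\|\hat\theta-\theta^*\|^2\le\mathbb E\sum_tp_t\,a_t^\top V_T^{-2}a_t=\mathbb E\operatorname{tr}V_T^{-1}.$$
By (1) and (2),
$$\mathrm{SR}(T)\le2\sqrt d\;\mathbb E\|\hat\theta-\theta^*\|\le\frac{464\,d}{\sqrt{S_{d-1}}}.\qquad∎$$

## Appendix B: Proof of Theorem 5.1

Write $x_a=U^{-1/2}a$. Call a random vector $z$ *sub-Gaussian* if $\mathbb Ee^{\langle v,z\rangle}\le e^{\|v\|^2/2}$ for all $v$.

**Lemma B.1 (Hsu et al., 2012).** Let $z$ be sub-Gaussian, let $\Pi$ be an orthogonal projection of rank $r$, and let $u>0$. With probability at least $1-e^{-u}$,
$$\|\Pi z\|^2\le r+2\sqrt{ru}+2u\le(\sqrt r+\sqrt{2u})^2.$$

The next lemma is the known exchange argument (Madan et al., 2019; Bhaskara et al., 2023).

**Lemma B.2.** For all $a\in\mathcal A$, we have $\|x_a\|^2\le g:=d/(n-d+1)$.

*Proof.* Replacing $b_i$ by $a$ multiplies $\det U$ by
$$(1-\|x_{b_i}\|^2)(1+\|x_a\|^2)+\langle x_a,x_{b_i}\rangle^2,$$
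which is at most one by maximality. Sum over $i$ and use $\sum_ix_{b_i}x_{b_i}^\top=I$. This gives $(n-d)(1+\|x_a\|^2)+\|x_a\|^2\le n$. ∎

Part (b) below is in the spirit of the comparison between determinants and factorization norms in Matoušek et al. (2020).

**Lemma B.3.** Let $z$ be sub-Gaussian and $u>0$. Each of the following holds with probability at least $1-e^{-u}$.

(a) $\max_a|\langle x_a,z\rangle|\le2\sqrt{g(D+u)}$.

(b) If $n=d$, then $\max_a|\langle x_a,z\rangle|\le\sqrt d\,\big(4\log_2(2d)+8\sqrt u\big)$.

*Proof.* (a) If $D=d$, use Cauchy–Schwarz with Lemmas B.1 and B.2. Otherwise, use the scalar sub-Gaussian tail bound and a union bound over $\mathcal A$.

(b) When $n=d$, the vectors $x_{b_1},\dots,x_{b_d}$ are orthonormal. Write any $j$ vectors $x_a$ in this basis, forming a $d\times j$ matrix. Each $j\times j$ minor is, up to sign, the factor by which $\det(b_1,\dots,b_d)$ changes when the corresponding $j$ basis vectors are replaced by these actions. Every such minor therefore has absolute value at most one. By Cauchy–Binet, the Gram determinant of the $j$ vectors is at most $\binom dj\le(ed/j)^j$.

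Choose $y_1,\dots,y_d$ among the $x_a$ greedily, so that $y_j$ maximizes the distance to $\operatorname{span}(y_1,\dots,y_{j-1})$. Call this distance $\lambda_j$. The $\lambda_j$ are nonincreasing, so
$$\lambda_j^{2j}\le\prod_{i\le j}\lambda_i^2\le(ed/j)^j.$$

For $0\le s\le\lfloor\log_2d\rfloor$, let $\Pi_s$ project onto the Gram–Schmidt directions of $(y_j)$ with indices in $[2^s,2^{s+1})$. Then $\sum_s\Pi_s=I$, the rank of $\Pi_s$ is at most $2^s$, and $\|\Pi_sx_a\|\le\lambda_{2^s}\le\sqrt{ed/2^s}$ for every $a$.

Apply Lemma B.1 to $\Pi_s$ with $u+s+1$ in place of $u$, and use $s+1\le2^s$. With probability at least $1-e^{-u}$, simultaneously for all $s$,
$$\|\Pi_sz\|\le(1+\sqrt2)2^{s/2}+\sqrt{2u}.$$
On this event,
$$|\langle x_a,z\rangle|\le\sum_s\|\Pi_sx_a\|\,\|\Pi_sz\|\le\sqrt{ed}\Big((1+\sqrt2)\log_2(2d)+\frac{\sqrt{2u}}{1-2^{-1/2}}\Big),$$
which implies the claim. ∎

**Proof of Theorem 5.1.** Let $H=\min_iw_i(T)$. We first bound $H$ as in the analysis of `VAGD` by Zhao et al. (2026). Just before its last pull, each slot had minimum load, and that load was at most $H$. Keep all pulls of one slot with final load $H$, and discard the last pull of every other slot. The remaining precision is at most $nH$. Thus
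$$h\ge H/2\ge S_{n-1}/(2n). \tag{9}$$

For each fixed $q\in\mathbb Z$, define $\omega_t^{(q)}$ as in Algorithm 2 with $2^q$ in place of $h$, and put
$$z_q=2^{-q/2}\sum_{t\le T}\omega_t^{(q)}x_{a_t}\eta_t.$$
The weight $\omega_t^{(q)}$ is $\mathcal G_t$-measurable and at most $\sigma_t^{-2}$. The weights of any one slot sum to at most $2^q$. Hence, for every $v$, surely
$$2^{-q}\sum_t(\omega_t^{(q)})^2\sigma_t^2\langle v,x_{a_t}\rangle^2\le\sum_i\langle v,x_{b_i}\rangle^2=\|v\|^2.$$
By Assumption 3.2 and the exponential supermartingale, $z_q$ is sub-Gaussian.

Apply Lemma B.3 to each $z_q$ with $u_q=\log(1/\delta)+2\log(3+|q|)$. Since $\sum_{q\in\mathbb Z}(3+|q|)^{-2}<1$, the bounds hold for all $q$ with probability at least $1-\delta$. For a fixed variance sequence, $h$ is deterministic and a single application with $u=\log(1/\delta)$ suffices.

For the realized value $2^q=h$, the weights of every slot sum to exactly $h$. Therefore $\hat\theta-\theta^*=h^{-1/2}U^{-1/2}z_q$. By (1) and (9),
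$$\mathrm{Gap}(T)\le2\sqrt{\frac{2n}{S_{n-1}}}\;\max_a|\langle x_a,z_q\rangle|.$$
Substituting the two parts of Lemma B.3 proves the two claims. ∎

## Appendix C: Proof of Theorem 6.1

We use a Gaussian prior, as Rusmevichientong & Tsitsiklis (2010) did for homoscedastic noise. Put
$$m=d-k,\qquad s^2=\min\Big\{\frac m{2S_k},\frac1{16d}\Big\},\qquad\theta\sim\mathcal N(0,s^2I).$$
Fix $k$ rounds with the largest precisions and call them *precise*. The other rounds have total precision $S_k$.

Given the agent's seed and the first $t$ rounds, $\theta$ is Gaussian with covariance $W_t$, where
$$W_t^{-1}=s^{-2}I+\sum_{\tau\le t}p_\tau a_\tau a_\tau^\top.$$
By Cauchy–Schwarz, every unit vector $u$ satisfies
$$W_t\succeq\frac{uu^\top}{u^\top W_t^{-1}u}. \tag{10}$$
Let $v$ be a unit vector, determined by the data, whose span contains $\hat a_T$. Set $F=\|\theta\|^2-\langle\theta,v\rangle^2$. Then
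$$\mathbb E[F\mid\text{data}]\ge\operatorname{tr}\big((I-vv^\top)W_T\big). \tag{11}$$

**Lemma C.1.** $\mathbb EF\ge ms^2/60$.

*Proof.* **Case 1 ($m\ge2$).** Choose orthonormal vectors $u_1,\dots,u_{m-1}$ orthogonal to $v$ and to the $k$ actions played in precise rounds. Since $\|a_t\|\le1$ and $s^2S_k\le m/2\le m-1$,
$$\sum_iu_i^\top W_T^{-1}u_i\le(m-1)s^{-2}+S_k\le2(m-1)s^{-2}.$$
By (10), (11) and the inequality between harmonic and arithmetic means,
$$\mathbb E[F\mid\text{data}]\ge\sum_i\frac1{u_i^\top W_T^{-1}u_i}\ge\frac{(m-1)s^2}2\ge\frac{ms^2}4.$$

**Case 2 ($m=1$).** Now $s^2S_k\le1/2$. Let $t_1<\dots<t_{d-1}$ be the precise rounds. Choose orthonormal vectors $f_1,\dots,f_{d-1}$ successively, so that $a_{t_j}\in\operatorname{span}(f_1,\dots,f_j)$ and $f_j$ is determined before reward $t_j$ is seen. Complete them to an orthonormal basis with a vector $u$. Put $\beta=\sqrt{1-\langle u,v\rangle^2}$.

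The vector $u$ is orthogonal to all precise actions, so $u^\top W_T^{-1}u\le\frac32s^{-2}$. By (10) and (11),
$$\mathbb EF\ge\tfrac23s^2\,\mathbb E\beta^2. \tag{12}$$

Each $f_j$ is orthogonal to the precise actions played before round $t_j$. Apply (10) at time $t_j-1$, and use $1/(s^{-2}+x)\ge s^2-s^4x$ for $x\ge0$. This gives
$$\mathbb E\langle f_j,\theta\rangle^2\ge s^2-s^4\,\mathbb E\sum_{t\text{ not precise}}p_t\langle a_t,f_j\rangle^2.$$
Summing over $j$ and using $d\ge2$, we get
$$\mathbb E\big[\|\theta\|^2-\langle u,\theta\rangle^2\big]\ge(d-1)s^2-s^4S_k\ge ds^2/4. \tag{13}$$

The matrix $vv^\top-uu^\top$ has operator norm $\beta$. Hence
$$\|\theta\|^2-\langle u,\theta\rangle^2\le F+\beta\|\theta\|^2.$$
Also, $\mathbb E\|\theta\|^4=d(d+2)s^4\le2d^2s^4$. Write $y=\mathbb EF/s^2$. Combining (12), (13) and Cauchy–Schwarz gives $d/4\le y+d\sqrt{3y}$. Thus $1/4\le y/2+\sqrt{3y}$, which forces $y\ge1/60$. ∎

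**Proof of Theorem 6.1.** On the unit ball,
$$\mathrm{Gap}(T)\ge\|\theta\|-|\langle\theta,v\rangle|\ge\frac F{2\|\theta\|}.$$
Let $E$ be the event $\|\theta\|\le4s\sqrt d$. On $E$ we have $\|\theta\|\le1$. The variable $\chi=\|\theta\|^2/s^2$ is chi-squared with $d$ degrees of freedom, so for $d\ge2$,
$$\mathbb E[F\mathbf 1_{E^c}]\le s^2\,\mathbb E\big[\chi e^{(\chi-16d)/4}\big]=s^2d\,2^{d/2+1}e^{-4d}\le\frac{s^2}{120}.$$
By Lemma C.1,
$$\mathbb E[\mathrm{Gap}(T)\mathbf 1_E]\ge\frac{ms^2/60-s^2/120}{8s\sqrt d}\ge\frac{ms}{960\sqrt d}.$$
Some $\theta^*$ with $\|\theta^*\|\le1$ therefore has simple regret at least this large. Finally,
$$s\ge\frac1{4\sqrt d}\min\Big\{1,\sqrt{\frac{md}{S_k}}\Big\},$$
which gives the stated bound. ∎
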